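\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{Direct proofs of the cardinal characterizations for two-sided matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Echenique and Galichon characterize five solution concepts for marriage markets with strict preferences, equal sides and no singles. We give a short, self-contained proof of their theorem that uses neither linear programming duality nor Afriat's theorem. The multipliers for ex-ante efficiency come from one first-order condition, and those for ex-post efficiency from a closed formula. In the same model, we shorten the proof of their theorem on isolated stable matchings, and show by example that isolation cannot be dropped.
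\end{abstract}

\section{Introduction}

We revisit the comparison that \citet{EG} draw between matching with and without transfers. Their market has equally many men and women, preferences are strict, and everyone marries. Their main theorem describes five solution concepts by systems of inequalities in the same two matrices, so that the concepts can be compared at a glance.

Three of the five characterizations restate definitions. The substance is in the other two, which say that Pareto efficiency, ex ante or ex post, is certified by positive weights and a potential. Echenique and Galichon obtain the ex-ante certificate from the duality theorem of linear programming, and the ex-post certificate from Afriat's theorem. We construct both directly (Theorem~\ref{thm:main}).

For ex-ante efficiency, we write down a single function whose partial derivatives are the slacks in the desired inequalities, and minimize it on a large simplex. The weights are exponentials, so their positivity needs no argument. The only tools are compactness and differentiation. In particular, we need no separating hyperplane, no theorem of the alternative, and no closedness theorem for finitely generated cones.

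For ex-post efficiency, we count the couples from which a given couple can be reached by a chain of weakly improving rematches. The weight and the potential are fixed multiples of a large constant raised to this count. There is no induction or recursion, and the verification takes one line.

We also treat the results of Echenique and Galichon on no-trade stability. One counting argument gives both of their representation theorems (Theorem~\ref{thm:notrade}). They ask whether some cardinal representation always makes every stable matching no-trade stable. Example~\ref{ex:three} shows that the answer is no.

The models without and with transfers go back to \citet{GS} and \citet{SS}. The link between efficient assignments and \citet{Afriat} is due to \citet{EkG}. Afriat's theorem has been proved through negative cycles \citep{TV}, by induction and by duality \citep{FST}, by minimax \citep{Gea}, and by separation \citep{Beggs,HH}. Closest to our ex-post argument are the constructions of \citet{Varian} and \citet{DLQ}. They order the observations by the transitive closure of revealed preference, and then compute the unknowns recursively through alternating minima and maxima. We borrow the ordering and replace the recursion by a geometric progression. Exponential rescaling is itself an old device, which Echenique and Galichon use for a different result.

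The ex-ante argument combines three ideas from other settings. \citet{Rogers} obtains positive state prices by optimizing exponential utility; see also the variational proof of Gordan's theorem in \citet[Section~2.2]{BL}. \citet{McShane} obtains multipliers from a quadratic penalty. Subtracting a limiting direction from a sequence of minimizers is the device of \citet{BO}. We use the ideas, but none of the theorems, of these papers.

\section{The marriage market}

\subsection{The model}

Men $i$ and women $j$ are both indexed by $\{1,\dots,n\}$. When $i$ marries $j$, he obtains $U(i,j)$ and she obtains $V(i,j)$. Preferences are \emph{strict}: no agent obtains the same utility from two different partners. The utilities \emph{represent} the resulting profile $P$ of rankings.

A \emph{matching} is a permutation $\sigma$, under which man $i$ marries woman $\sigma(i)$. A \emph{fractional matching} is a nonnegative matrix $\pi$ whose rows and columns each sum to one. It gives utility $\sum_j\pi_{ij}U(i,j)$ to man $i$ and $\sum_i\pi_{ij}V(i,j)$ to woman $j$.

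\subsection{Solution concepts}

A matching $\sigma$ is \emph{ex-post Pareto efficient} if no matching makes all agents weakly better off and some agent strictly better off. It is \emph{ex-ante Pareto efficient} if no fractional matching does so.

It is \emph{NTU stable}, or simply \emph{stable}, if there is no \emph{blocking pair}: a man and a woman who strictly prefer each other to their spouses. It is \emph{TU stable} if there are payoffs $\tilde u,\tilde v\in\mathbb R^n$ such that
\[
\tilde u(i)+\tilde v(j)\ge U(i,j)+V(i,j)\quad\text{for all }i,j,
\]
with equality when $j=\sigma(i)$. It is \emph{no-trade stable} if this holds with the payoffs that involve no transfers, $\tilde u(i)=U(i,\sigma(i))$ and $\tilde v(j)=V(\sigma^{-1}(j),j)$.

\section{Cardinal characterizations}

After relabeling the women, the matching under study is the identity $\sigma_0$. The losses that $i$ and $j$ incur by leaving their spouses for each other are
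\[
R_{ij}=U(i,i)-U(i,j),\qquad S_{ij}=V(j,j)-V(i,j).
\]
Both matrices vanish on the diagonal. The following is the characterization theorem of \citet[Section~3]{EG}. Each inequality is required for all $i$ and $j$.

\begin{thm}\label{thm:main}
In a market with strict preferences, the matching $\sigma_0$ is:
\begin{enumerate}
\item[(a)] no-trade stable iff $0\le R_{ij}+S_{ij}$;
\item[(b)] NTU stable iff $0\le\max(R_{ij},S_{ij})$;
\item[(c)] TU stable iff $T_j-T_i\le R_{ij}+S_{ij}$ for some $T\in\mathbb R^n$;
\item[(d)] ex-ante Pareto efficient iff there are $v_i\in\mathbb R$ and $\lambda_i,\mu_j>0$ with
\begin{equation}\label{eq:ante}
v_j-v_i\le\lambda_iR_{ij}+\mu_jS_{ij};
\end{equation}
\item[(e)] ex-post Pareto efficient iff there are $v_i\in\mathbb R$ and $\lambda_i>0$ with
\begin{equation}\label{eq:post}
v_j-v_i\le\lambda_i\max(R_{ij},S_{ij}).
\end{equation}
\end{enumerate}
\end{thm}

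The proof is in the Appendix. It uses strictness only for the ``if'' direction of (e), which is false without it.

\begin{ex}
Let $n=2$, $U=0$ and $V=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Every $\max(R_{ij},S_{ij})$ is zero, so $v=0$ solves \eqref{eq:post}. Yet exchanging partners benefits both women and harms neither man.
\end{ex}

The remedy is to replace the maximum by
\[
Q_{ij}=\begin{cases}
\max(R_{ij},S_{ij})&\text{if this maximum is nonzero,}\\
\min(R_{ij},S_{ij})&\text{otherwise.}
\end{cases}
\]
We prove (e) for arbitrary utilities with $Q_{ij}$ in place of the maximum. This covers the theorem, because $Q_{ij}=\max(R_{ij},S_{ij})$ under strict preferences. It also gives the ``only if'' direction of (e) as stated when there are ties, because $Q_{ij}\le\max(R_{ij},S_{ij})$ always.

\section{Stable matchings and no-trade representations}

We now fix only the rankings and choose the utilities. Call stable matchings $\sigma_1,\dots,\sigma_K$ a \emph{strict chain} if every man $i$ strictly prefers $\sigma_{k+1}(i)$ to $\sigma_k(i)$ for every $k<K$. A stable matching is \emph{isolated} if it has no couple in common with any other stable matching.

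\begin{thm}\label{thm:notrade}
Let $P$ be a profile of strict preferences. For every strict chain, there is a representation of $P$ under which all matchings in the chain are no-trade stable. In particular, such a representation exists for any single stable matching, and for the set of all isolated stable matchings.
\end{thm}

The two special cases are the representation theorems of \citet[Section~4.1]{EG}. Like them, we measure utility by counting stable matchings. Counting only the members of the chain, and doing so in the same way for both sexes, reduces the verification to two immediate cases.

The conclusion does not extend to the set of all stable matchings. This settles the question that they leave open in the same section.

\begin{ex}\label{ex:three}
Let $n=3$, with partners listed from best to worst:
\[
\begin{array}{ll@{\qquad\qquad}ll}
m_1:&w_1,\ w_2,\ w_3 & w_1:&m_3,\ m_2,\ m_1\\
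m_2:&w_2,\ w_1,\ w_3 & w_2:&m_1,\ m_2,\ m_3\\
m_3:&w_3,\ w_1,\ w_2 & w_3:&m_2,\ m_3,\ m_1
\end{array}
\]
Write a matching as the list of wives of $m_1,m_2,m_3$. Then
\[
\alpha=(w_1,w_2,w_3),\qquad\beta=(w_2,w_1,w_3),\qquad\gamma=(w_2,w_3,w_1)
\]
are stable, but no representation makes all three no-trade stable.
\end{ex}

\appendix

\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{(a)--(c).}
The payoffs satisfying the equalities in the definition of TU stability are exactly those of the form $\tilde u(i)=U(i,i)+T_i$ and $\tilde v(j)=V(j,j)-T_j$. Substituting them gives (c), and the case $T=0$ gives (a). A pair blocks iff $R_{ij}$ and $S_{ij}$ are both negative, which gives (b).

\bigskip
\noindent\textbf{(d).}
For any $n\times n$ matrix $\pi$, define the linear functions
\[
r_i(\pi)=\sum_j\pi_{ij}R_{ij},\qquad
s_j(\pi)=\sum_i\pi_{ij}S_{ij},\qquad
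d_i(\pi)=\sum_j(\pi_{ij}-\pi_{ji}).
\]
None depends on the diagonal of $\pi$. For a fractional matching, $r$ and $s$ are the agents' losses relative to $\sigma_0$. So $\sigma_0$ is ex-ante efficient iff every fractional matching with $r,s\le0$ has $r=s=0$.

If \eqref{eq:ante} holds and $\pi$ is a fractional matching, multiply by $\pi_{ij}$ and sum. This gives $0\le\sum_i\lambda_ir_i(\pi)+\sum_j\mu_js_j(\pi)$, and efficiency follows.

Conversely, suppose that $\sigma_0$ is ex-ante efficient. Let
\[
F=\sum_i\Bigl(e^{r_i}+e^{s_i}+\tfrac12d_i^2\Bigr),
\qquad\text{so that}\qquad
\frac{\partial F}{\partial\pi_{ij}}=e^{r_i}R_{ij}+e^{s_j}S_{ij}+d_i-d_j.
\]
It suffices to find a point at which all these derivatives are nonnegative: there, $\lambda_i=e^{r_i}$, $\mu_j=e^{s_j}$ and $v_i=d_i$ solve \eqref{eq:ante}.

For $k=1,2,\dots$, let $\pi^k$ minimize $F$ on the simplex $\Delta_k$ of nonnegative matrices whose entries sum to $k$. Along a subsequence, $\pi^k/k$ converges to some $z\in\Delta_1$. Comparison with a diagonal matrix gives $F(\pi^k)\le 2n$, so $r_i(\pi^k)$, $s_i(\pi^k)$ and $|d_i(\pi^k)|$ are bounded above uniformly in $k$. Dividing by $k$ yields
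\[
r(z)\le0,\qquad s(z)\le0,\qquad d(z)=0.
\]
Row $i$ and column $i$ of $z$ thus have the same sum, which is at most one, so raising the diagonal turns $z$ into a fractional matching. By efficiency, $r(z)=s(z)=0$. Hence $F$ is invariant under translation by multiples of $z$.

Since $\pi^k_{ij}\to\infty$ along the subsequence whenever $z_{ij}>0$, we can fix $k$ with $\pi^k\ge z$. Let $E$ have a one in any given position $(i,j)$ and zeros elsewhere. For $0\le\varepsilon\le1$, the matrix $\pi^k-\varepsilon z+\varepsilon E$ lies in $\Delta_k$, so
\[
F(\pi^k+\varepsilon E)=F(\pi^k-\varepsilon z+\varepsilon E)\ge F(\pi^k).
\]
Therefore $\partial F/\partial\pi_{ij}\ge0$ at $\pi^k$, as required.

\bigskip
\noindent\textbf{(e).}
We have $Q_{ij}\le0$ iff $R_{ij},S_{ij}\le0$, and $Q_{ij}=0$ iff $R_{ij}=S_{ij}=0$. So a matching $\sigma$ Pareto improves on $\sigma_0$ iff the numbers $Q_{i\sigma(i)}$ are all nonpositive and not all zero. If $v_j-v_i\le\lambda_iQ_{ij}$ for all $i,j$, summing over the couples of $\sigma$ gives $0\le\sum_i\lambda_iQ_{i\sigma(i)}$, which rules this out.

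Conversely, suppose that $\sigma_0$ is ex-post efficient. Draw an arrow $i\to j$ whenever $Q_{ij}\le0$, and let $h_j$ be the number of indices, including $j$, from which a path leads to $j$. Then $Q_{ij}\le0$ implies $h_j\ge h_i$. If $Q_{ij}<0$, no path leads from $j$ to $i$: a shortest one would form a cycle with $i\to j$, and rematching along that cycle would be a Pareto improvement. So in this case $h_j\ge h_i+1$.

Choose $c\ge1$ such that $1/c\le|Q_{ij}|\le c$ whenever $Q_{ij}\ne0$, and put
\[
t=1+c^2,\qquad v_i=-t^{h_i},\qquad\lambda_i=c\,t^{h_i}.
\]
Then
\[
\frac{v_j-v_i}{\lambda_i}=\frac{1-t^{h_j-h_i}}{c}\le
\begin{cases}
1/c&\text{if }Q_{ij}>0,\\
0&\text{if }Q_{ij}=0,\\
-c&\text{if }Q_{ij}<0,
\end{cases}
\]
and in each case the bound is at most $Q_{ij}$. \qed

\subsection{Proof of Theorem~\ref{thm:notrade}}

Let $\sigma_1,\dots,\sigma_K$ be a strict chain. The women rank it in the opposite order to the men: if $l>k$, each woman strictly prefers her husband in $\sigma_k$ to her husband in $\sigma_l$, since otherwise she and the latter would block $\sigma_k$.

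Give each agent the utilities $1,\dots,K$ for his or her $K$ spouses in the chain, from worst to best. Give the other partners utilities that respect $P$ and lie in $(a,a+\frac12)$, where $a$ is the number of those spouses ranked below them. Under $\sigma_k$, every man obtains $k$ and every woman obtains $K+1-k$. So it suffices to show that $U(i,j)+V(i,j)\le K+1$ for all $i,j$.

If $i$ and $j$ are married in some $\sigma_k$, equality holds. Otherwise, let $a$ count the $\sigma_k$ in which $i$ prefers $j$ to his wife, and let $b$ count those in which $j$ prefers $i$ to her husband. By stability, no $\sigma_k$ is counted twice. Hence $U(i,j)+V(i,j)<a+b+1\le K+1$.

A single stable matching is a strict chain. To see that the isolated matchings form one, it suffices to show that the men agree in comparing an isolated $\sigma$ with any stable $\tau\ne\sigma$. We repeat Conway's lattice argument \citep[see][]{Knuth}. The two matchings share no couple. Let $A$ be the set of men who prefer $\sigma$. If $i\in A$, then woman $\sigma(i)$ prefers $\tau$, because $\tau$ is stable. Her husband in $\tau$ then lies in $A$, because $\sigma$ is stable. Thus $\sigma(A)\subseteq\tau(A)$, and these sets are equal since they have the same size.

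So the map $\rho$ that equals $\sigma$ on $A$ and $\tau$ elsewhere is a matching, and it gives each man the better of his two wives. It is stable, since a pair blocking $\rho$ would block whichever of $\sigma$ and $\tau$ gives the woman her husband in $\rho$. As $\sigma$ is isolated, $\rho$ either equals $\sigma$ or shares no couple with it. That is, $A$ contains all men or none. \qed

\subsection{Claim in Example~\ref{ex:three}}

Every man has his first choice in $\alpha$, and every woman has hers in $\gamma$. In $\beta$, the only women whom a man prefers to his wife are $w_1$ for $m_1$ and $w_2$ for $m_2$, and both prefer their husbands. So all three matchings are stable.

Suppose that $\sigma$ and $\gamma$ are both no-trade stable. Summing the no-trade inequalities for $\sigma$ over the couples of $\gamma$ shows that total utility is at least as large in $\sigma$ as in $\gamma$. By symmetry the totals are equal, so each of the summed inequalities is an equality. Applying this to the couple $(m_3,w_1)$ of $\gamma$, with $\sigma=\alpha$ and with $\sigma=\beta$, gives
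\[
U(3,3)+V(1,1)=U(3,1)+V(3,1)=U(3,3)+V(2,1).
\]
This is impossible, because $w_1$ strictly prefers $m_2$ to $m_1$. \qed

\end{document}
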